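# The angle threshold for quasi-periodic and unrestricted products of projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oppenheim's criterion for uniform convergence of quasi-periodic products of projections asks that the pairwise cosines lie below a bound which depends on the quasi-period. We construct examples showing that the best such bound does depend on it. Fix $s>0$, let $n$ be large, and consider $n$ projections of norm at most $1+s/n$ in an arbitrary Banach space. The best bound has order $1/n$ for cyclic products. For quasi-period $m$ it decays exponentially in $m/n$ until it reaches the order $n^{-3/2}\log n$, which we show is also the exact order for unrestricted products. For projections of norm one the order is $1/n$ in all these cases.

## 1. Introduction

Let $P_1,\dots,P_n$ be projections and let $\tau\in\{1,\dots,n\}^{\mathbb N}$. The alternating projections method uses the products $P_{\tau(t)}\cdots P_{\tau(1)}$ to approximate a projection on $\bigcap_j\operatorname{Im}(P_j)$. For orthogonal projections in a Hilbert space, these products converge strongly when $\tau$ is cyclic [H], but may fail to do so for other orders [KM].

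Large angles rule out such failures. By a result of Kassabov [K], if all pairwise Friedrichs cosines are less than $1/(n-1)$, then every subfamily of the images is linearly regular. Under this regularity every trajectory converges in norm [B], and even has finite length [GT].

Oppenheim [O1] defined an angle between projections in a Banach space, which was studied further in [BKRS]. In [O2] he proved uniform convergence of cyclic, quasi-periodic and almost all random products of weakly consistent projections, assuming that their norms are at most $\beta<1+\frac1{n-1}$ and their pairwise cosines are small enough. The bounds on the cosines are not made explicit there. They depend on the quasi-period $m$ in the quasi-periodic case, and on the distribution in the random case.

In this paper we determine how far the quasi-periodic criterion can be improved. Let $\gamma_m$ be the best bound on the cosines for quasi-period $m$, taken over all Banach spaces. For $\beta=1+s/n$, with $s>0$ fixed and $n$ large, we prove (Theorem 2.3) that
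$$c\max\Big\{\frac{e^{-sm/n}}n,\ \frac{\log n}{n^{3/2}}\Big\}\le\gamma_m\le C\max\Big\{\frac{e^{-cm/n}}n,\ \frac{\log n}{n^{3/2}}\Big\},\tag{1.1}$$
where $c,C>0$ depend only on $s$. The values $s\le1$ lie inside the range of norms in [O2], and $s=2$ covers that whole range. As far as we know, the following points are new.

- The order of the factors affects the threshold. We construct finite dimensional examples, with cosines $O(n^{-3/2}\log n)$, in which all cyclic products converge while a product of period $O(n\log n)$ is unbounded (Section 3).
- These examples are optimal up to a constant. Cosines at most $cn^{-3/2}\log n$ give uniform convergence of every product in which each projection appears infinitely often, and weak consistency is then automatic (Section 4).
- The loss comes from allowing norms greater than $1$. For $\beta=1$ the threshold has order $1/n$ for every quasi-period, and also for unrestricted products.

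## 2. Angle between projections: definitions and a criterion for quasi-periodic products

**Definition 2.1** ([O1], [O2]). Let $P_1,P_2$ be projections in a Banach space, and let $P_{1,2}$ be a projection on $\operatorname{Im}(P_1)\cap\operatorname{Im}(P_2)$ with $P_{1,2}P_1=P_{1,2}P_2=P_{1,2}$. Put
$$\cos(\angle(P_1,P_2))=\max\{\|P_1P_2-P_{1,2}\|,\ \|P_2P_1-P_{1,2}\|\}.$$
An *$(n,\beta,\gamma)$-system* consists of $n$ projections of norm at most $\beta$ whose pairwise cosines are defined and at most $\gamma$. It is *weakly consistent* if some projection $P_{1,\dots,n}$ on $\bigcap_j\operatorname{Im}(P_j)$ satisfies $P_{1,\dots,n}P_j=P_{1,\dots,n}$ for all $j$.

If the cosine is less than $1$, then $P_{1,2}=\lim_i(P_1P_2)^i$, so no choice is involved.

**Definition 2.2.** A sequence $\tau$ has *quasi-period* $m$ if any $m$ consecutive terms include all of $1,\dots,n$. It is *unrestricted* if it takes each value infinitely often. Let $\gamma_m(n,\beta)$ be the supremum of those $\gamma$ such that $P_{\tau(t)}\cdots P_{\tau(1)}$ converges in operator norm for every $(n,\beta,\gamma)$-system and every $\tau$ of quasi-period $m$. Define $\gamma_\infty(n,\beta)$ in the same way using unrestricted sequences.

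Clearly $\gamma_\infty\le\gamma_{m+1}\le\gamma_m$.

**Theorem 2.3.**

1. For every $s>0$ there are $c,C,n_0>0$ such that for $n\ge n_0$ and $\beta=1+s/n$, the estimate (1.1) holds for all $m\ge n$, and
$$c\,\frac{\log n}{n^{3/2}}\le\gamma_\infty(n,\beta)\le C\,\frac{\log n}{n^{3/2}}.$$
2. For every $n\ge3$, we have $\frac1{100n}\le\gamma_\infty(n,1)\le\gamma_n(n,1)\le\frac1{n-1}$.

The proof is completed at the end of Section 4. We begin with a standard example.

**Example 2.4.** Let $n\ge3$ and $0<t<\frac1{n-1}$. Take unit vectors $u_1,\dots,u_n\in\mathbb R^n$ with pairwise inner products $-t$, and project orthogonally on the hyperplanes $u_j^\perp$. The cosines equal $t$, the images intersect in $\{0\}$, and some unit vector $y$ has $\sum_j\langle y,u_j\rangle^2=1-(n-1)t$. In the Hilbert sum of these systems along a sequence $t\uparrow\frac1{n-1}$, every finite product has norm $1$. The only possible limit of an unrestricted product is $0$. Hence $\gamma_n(n,\beta)\le\frac1{n-1}$ for all $\beta\ge1$.

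For the rest of this section, fix an $(n,\beta,\gamma)$-system with $1\le\beta\le2$ and $\gamma\le\frac12$. Write
$$Q_j=I-P_j,\qquad D_{jk}=P_jP_k-P_{j,k},\qquad [S,T]=ST-TS.$$
Our estimates use only the norm bounds, idempotency, and the relations $P_jP_{j,k}=P_{j,k}P_j=P_{j,k}$. These are preserved when the order of multiplication is reversed. So every estimate has a *mirror image*, obtained by reversing all products.

**Lemma 2.5.** For $j\ne k$ and every operator $S$,
$$[P_k,P_j]=D_{kj}-D_{jk}=D_{kj}Q_k-Q_kD_{jk},\tag{2.1}$$
$$\|D_{jk}S\|\le2\gamma\|Q_jP_kS\|,\tag{2.2}$$
$$\|[P_j,P_k]S\|\le8\gamma(\|Q_jS\|+\|Q_kS\|).\tag{2.3}$$

*Proof.* Expanding gives (2.1), and also $D_{jk}=D_{jk}Q_jP_k+D_{jk}^2$, which implies (2.2). For (2.3), apply (2.2) to both $D_{jk}$ and $D_{kj}$, and use $\|Q_jP_kS\|\le\|Q_jS\|+3\|Q_kS\|$. ∎

Inequality (2.3) is a version of the commutator lemma of [O2].

We call the indices $1,\dots,n$ *letters*. For a word $w=w_1\dots w_N$ put $P_{(p,t]}=P_{w_t}\cdots P_{w_{p+1}}$ and $P_w=P_{(0,N]}$. Define
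$$d_t=\|Q_{w_t}P_{(0,t-1]}\|,\qquad d_t^*=\|P_{(t,N]}Q_{w_t}\|.$$
The next lemma bounds the length of a trajectory, by an argument in the spirit of Dobrushin's method [D].

**Lemma 2.6.** Let $K\ge1$ and $100\gamma nK\le1$. Assume that $\|P_{(p,t]}\|\le K$ whenever $w_{p+1}\dots w_t$ omits some letter. Then the following statements and their mirror images hold.

(a) If $w_p=j$ and $j$ does not occur in $w_{p+1}\dots w_t$, then $\|Q_jP_{(0,t]}\|\le2K\gamma\sum_{p<u\le t}d_u$.

(b) We have $\sum_td_t\le6nK$. The positions which are not first occurrences contribute at most $12\gamma n^2K^2$ to this sum.

*Proof.* We prove all the statements together by induction on $N$. For (a), put $a_z=\|Q_jP_{(0,z]}\|$ for $p\le z\le t$. Since $P_jP_{(0,p]}=P_{(0,p]}$,
$$Q_jP_{(0,z]}=[P_{(p,z]},P_j]P_{(0,p]}=\sum_{p<u\le z}P_{(u,z]}[P_{w_u},P_j]P_{(0,u-1]}.$$
By (2.1) and (2.2),
$$a_z\le K\gamma\sum_{p<u\le z}d_u+2\gamma\sum_{p<u\le z}\|P_{(u,z]}Q_{w_u}\|\,a_u.$$
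The mirror image of (b), applied to the shorter word $w_{p+1}\dots w_z$, bounds the last term by $12\gamma nK\max_u a_u\le\frac12\max_u a_u$. Taking the maximum over $z$ gives (a).

For (b), each first occurrence contributes at most $3K$. The gaps between successive occurrences of a fixed letter are disjoint. So by (a), the other positions contribute at most $2K\gamma n\sum_td_t\le\frac12\sum_td_t$. Both bounds follow. ∎

**Proposition 2.7.** Let $K\ge\beta^n$ and $100\gamma nK\le1$. Then the system is weakly consistent. Moreover, let $\tau$ be an unrestricted sequence whose initial words satisfy the assumption of Lemma 2.6. If $\tau(1)\dots\tau(t)$ can be cut into $k$ intervals, each containing all letters, then
$$\|P_{\tau(t)}\cdots P_{\tau(1)}-P_{1,\dots,n}\|\le6nK\,2^{-k}.$$

*Proof.* Since $d_t=\|P_{(0,t]}-P_{(0,t-1]}\|$, Lemma 2.6(b) shows that the products converge to an operator $\Pi_\tau$. Every letter recurs, so $P_j\Pi_\tau=\Pi_\tau$ for all $j$. Also $\Pi_\tau$ fixes the intersection of the images, and so it is a projection on that intersection.

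Let $0=t_0<\dots<t_k=t$ be the cuts, and put $\Sigma_i=\sum_{u>t_i}d_u$. For each position after $t_{i+1}$, the previous occurrence of its letter comes after $t_i$. Hence (a) gives $\Sigma_{i+1}\le2K\gamma n\Sigma_i\le\Sigma_i/2$. This proves the estimate with $\Pi_\tau$ in place of $P_{1,\dots,n}$.

Since $K\ge\beta^n$, the above applies to the cyclic order. Call its limit $\Pi$. By the mirror argument, the product $P_n\cdots P_1P_n\cdots P_1\cdots$, extended to the right one factor at a time, also converges, necessarily to $\Pi$. So $\Pi P_j=\Pi$ for all $j$, which is weak consistency. Finally, $\Pi_\tau=\Pi\,\Pi_\tau=\Pi$. ∎

Taking $K=\beta^m$ and $K=1$, respectively, gives the following.

**Corollary 2.8.** For $1\le\beta\le2$ and $m\ge n$, we have $\gamma_m(n,\beta)\ge\frac1{100n\beta^m}$. Also $\gamma_\infty(n,1)\ge\frac1{100n}$.

## 3. Divergence of quasi-periodic products

**Theorem 3.1.** Let $\beta>1$, let $R\ge3$ and $\ell\ge1$ be integers, and let $N\ge\max\{\ell,R+1\}$ be a power of $2$. Assume that $\theta<1$ and $\omega\ge1$ satisfy
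$$\theta\ge\max\{7/8,\ \beta^{-N/8}\},\qquad16\omega^2\le N,\qquad6000R\,\omega^6\theta^{R-2}\le1.$$
Then there is an $(N+2R\ell,\ \beta,\ \beta/(\omega\ell))$-system on a finite dimensional space, and a sequence of period $R(2\ell+N/2)$ containing all letters, along which the products are unbounded.

**Remark 3.2.** The system describes $R$ particles, each of which moves through three layers and is then absorbed. The middle layer is shared, and each particle sees different signs on it. A particle arrives with full amplitude only if a particular half of that layer is used while it crosses. These halves differ, so the particles must be served one after another. When all have arrived, the process restarts with twice the amplitude. A round with full amplitude takes so many steps that a factor $\beta$ per step allows for this gain.

We will need two lemmas.

**Lemma 3.3.** Let $P,P'$ be projections and $H=[P',P]$. If $PH=H=HP'$, then $\cos(\angle(P,P'))$ is defined, using the projection $P'P$, and equals $\|H\|$.

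*Proof.* The assumption says that $PP'P=P'P=P'PP'$. So $P'P$ is unchanged when multiplied on either side by $P$ or $P'$. It also fixes the intersection of the images, and is therefore admissible in Definition 2.1. ∎

Let $B$ be an elementary abelian $2$-group of order $N$. Choose distinct nontrivial characters $\xi_1,\dots,\xi_R$ with $\xi_3=\xi_1\xi_2$, and put $B_i^\pm=\{\xi_i=\pm1\}$. These sets have $N/2$ elements. Two of them with different subscripts share $N/4$ elements, and $B_1^+\cup B_2^+\cup B_3^+=B$.

**Lemma 3.4.** Suppose that each of $t$ consecutive steps is labelled by at most one element of $B$. For an interval $J$ of steps, let $B(J)$ be its set of labels, and put $\phi_i(J)=\frac2N\sum_{b\in B(J)}\xi_i(b)$. Then for every $E\subseteq\{1,\dots,R\}$ and all intervals $J_i$,
$$\prod_{i\in E}|\phi_i(J_i)|\le\theta^{|E|}\beta^t.$$

*Proof.* We have $1\mp\phi_i(J)=\frac2N|B(J)\triangle B_i^\pm|$, so $|\phi_i|\le1$. Call $i\in E$ good if $|\phi_i(J_i)|>7/8$. In that case $B(J_i)$ differs from $B_i^+$ or from $B_i^-$ in fewer than $N/16$ elements. For distinct good $i,i'$ it follows that
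$$|J_i\setminus J_{i'}|\ge|B(J_i)\setminus B(J_{i'})|>N/8.$$
In particular, the good intervals are not nested. Order them by their left endpoints. Successive left endpoints are more than $N/8$ apart, and the last interval has more than $N/8$ steps. So the number $k$ of good indices satisfies $kN/8\le t$. The product is at most $\theta^{|E|-k}\le\theta^{|E|}\beta^{kN/8}\le\theta^{|E|}\beta^t$. ∎

*Proof of Theorem 3.1.* For a vector $u$ and a functional $g$, we write $u\otimes g$ for the operator $y\mapsto g(y)u$.

**Step 1: the projections.** The letters are the elements of $B$ and of further disjoint sets $A_1,\dots,A_R,C_1,\dots,C_R$, each of size $\ell$. The symbols $a,b,c$ denote letters of the corresponding types.

Let $Y_i$ have the basis $e_v$, for $v\in A_i\cup B\cup C_i\cup\{*\}$, with coordinate functionals $e_v'$. Let $\bar a_i,\bar b,\bar c_i$ be the averages of the basis vectors over $A_i,B,C_i$. Define a projection $p_v^{(i)}$ on $Y_i$ which fixes all basis vectors other than $e_v$, and maps
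$$e_a\mapsto\bar b,\qquad e_b\mapsto2\xi_i(b)\bar c_i,\qquad e_c\mapsto e_*$$
for $v=a,b,c$, respectively. If $v\notin A_i\cup B\cup C_i$, put $p_v^{(i)}=I$. On $Y=\bigotimes_iY_i$ define
$$p_v=\bigotimes_ip_v^{(i)},\qquad x=\bigotimes_i\bar a_i,\qquad f=\bigotimes_ie_*',\qquad G=I+2x\otimes f.$$
Since $f(x)=0$, we have $G^{-1}=I-2x\otimes f$. Our projections are
$$P_a=p_a,\qquad P_b=p_b=Gp_bG^{-1},\qquad P_c=Gp_cG^{-1}=p_c+2x\otimes g_c,$$
where $g_c=f\circ(p_c-I)$. Here we used $p_bx=p_cx=x$ and $f\circ p_b=f$. For $c\in C_i$, the functional $g_c$ is the tensor product of $e_c'$ in factor $i$ with $e_*'$ in the other factors.

**Step 2: the commutators.** On $Y_i$ put $q_v=I-p_v^{(i)}$. For $v\ne v'$ we have $q_vq_{v'}=0$, except for the products
$$h_{ab}=q_bq_a=-\tfrac1N\big(e_b-2\xi_i(b)\bar c_i\big)\otimes e_a',\qquad h_{bc}=q_cq_b=-\tfrac{2\xi_i(b)}\ell(e_c-e_*)\otimes e_b',$$
where $a\in A_i$ and $c\in C_i$. So projections of the same type commute, and $p_a$ commutes with $p_c$.

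Let $\hat h_{ab}$ and $\hat h_{bc}$ act as $h_{ab}$ and $h_{bc}$ in factor $i$, and as $p_b^{(k)}$ in every other factor $k$. The remaining commutators are
$$\begin{aligned}H_{ab}&=[P_b,P_a]=\hat h_{ab},\\ H_{bc}&=[P_c,P_b]=G\hat h_{bc}G^{-1}=\hat h_{bc}+2x\otimes(f\circ\hat h_{bc}),\\ H_{ca}&=[P_a,P_c]=2(p_a-I)x\otimes g_c.\end{aligned}$$
Each satisfies the assumption of Lemma 3.3. For the first two this follows from $q_aq_b=q_bq_c=0$. For the third, it follows from $g_c\circ p_a=g_c$ and the fact that $P_c$ fixes $(p_a-I)x$.

Let $\mathcal Z$ consist of all the $P_v$ and all the operators $\omega\ell H$, where $H$ is one of these commutators. We will show that $\beta^{-1}\mathcal Z$ generates a bounded semigroup. Given this, take any norm $|\cdot|$ on $Y$ and, following Rota and Strang [RS], define
$$\|y\|=\sup\{\beta^{-t}|Z_t\cdots Z_1y|:\ t\ge0,\ Z_1,\dots,Z_t\in\mathcal Z\}.$$
In this norm $\|P_v\|\le\beta$ and $\|H\|\le\beta/(\omega\ell)$, as required.

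**Step 3: the estimate between two restarts.** Write each $Z\in\mathcal Z$ as $Z^0+u\otimes g$, according to the following table.

| $Z$ | $Z^0$ | $u$ | $g$ |
|---|---|---|---|
| $P_a$, $P_b$, $\omega\ell H_{ab}$ | $Z$ | $x$ | $0$ |
| $P_c$ | $p_c$ | $x$ | $2g_c$ |
| $\omega\ell H_{bc}$ | $\omega\ell\hat h_{bc}$ | $x$ | $2f\circ Z^0$ |
| $\omega\ell H_{ca}$ | $0$ | $\omega\ell(p_a-I)x$ | $2g_c$ |

We claim that for every vector $u$ in the table and every sequence $Z_t=Z_t^0+u_t\otimes g_t$ in $\mathcal Z$,
$$\sum_{t\ge1}\beta^{-t}\,|g_t(Z_{t-1}^0\cdots Z_1^0u)|\le\tfrac12.\tag{3.1}$$
We may end the sequence at its first term of type $H_{ca}$, since all later summands vanish.

The vector $Z_t^0\cdots Z_1^0u$ is an elementary tensor $\bigotimes_iz_i(t)$, whose factors evolve separately. Call factor $i$ *ordinary* if it starts at $\bar a_i$. At most one factor is not ordinary, and it starts at $\omega(\bar b-e_a)$. Say that a factor is *hit* when $\omega\ell h_{ab}$ or $\omega\ell h_{bc}$ acts on it.

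Give $Y_i$ the weighted $\ell^1$ norm $|\cdot|$ with weight $2$ on $A_i\cup B$ and weight $1$ on $C_i\cup\{*\}$. The $p_v^{(i)}$ are contractions, and a hit has norm at most $2\omega$. After a hit by $h_{ab}$ the $A_i$-coordinates remain zero. After a hit by $h_{bc}$ the $A_i\cup B$-coordinates remain zero. So a factor which is hit three times vanishes, and always
$$|z_i(t)|\le4\omega(2\omega)^2=16\omega^3.\tag{3.2}$$

Next we show that for any set $E$ of ordinary factors,
$$\prod_{i\in E}|e_*'(z_i(t))|\le\theta^{|E|}\beta^t.\tag{3.3}$$
Before its first hit, an ordinary factor has $A_i$-coordinates in $[0,1/\ell]$ and $B$-coordinates in $[0,1/N]$. Its norm just after that hit is therefore at most $4\omega/N$. From then on its norm is at most $8\omega^2/N\le\frac12\le\theta$.

So it suffices to prove (3.3) for factors which have not been hit. Label a step by $b$ if its operator is $P_b$, $\omega\ell H_{ab}$ or $\omega\ell H_{bc}$. Such a step acts as $p_b^{(i)}$ on each of these factors. A path $a\to b\to c\to *$ has weight $2\xi_i(b)/(\ell^2N)$, and it is completed exactly when $b$ occurs between the first $P_a$ and the last $P_c$. Thus $e_*'(z_i(t))$ is an average, over $(a,c)\in A_i\times C_i$, of numbers $\phi_i(J)$ with $J$ a possibly empty interval. Lemma 3.4 now gives (3.3).

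Each nonzero $g_t$ belongs to one index $i$, namely the one with $c\in C_i$. It is twice a tensor product, with $e_c'$ or $e_*'\circ(\omega\ell h_{bc})$ in factor $i$ and $e_*'$ elsewhere. Let $\mu_t$ be the absolute value of its $i$-th factor at $z_i(t-1)$.

Fix $i$. A step $P_c$ with $c\in C_i$ lowers the norm of the part of $z_i$ outside $e_*$ by exactly $\mu_t$, and only hits can raise this norm. By (3.2), such steps contribute at most $3\cdot16\omega^3$ to $\sum\mu_t$. At most one step of type $H_{bc}$ and one of type $H_{ca}$ also contribute, each at most $16\omega^3$. Summing over $i$ gives $\sum_t\mu_t\le80R\omega^3$.

At least $R-2$ of the factors other than $i$ are ordinary. By (3.2) and (3.3), the left side of (3.1) is at most
$$2\cdot80R\omega^3\cdot16\omega^3\,\theta^{R-2}\le\tfrac12.$$

**Step 4: boundedness of the semigroup.** Write $Z_J^0$ for the ordered product of the $Z_t^0$ over an interval $J$. These operators are uniformly bounded, since a nonzero one hits each factor at most twice. Expanding, we find that $Z_T\cdots Z_1y$ equals
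$$Z^0_{(0,T]}y+\sum_{k\ge1}\ \sum_{t_1<\dots<t_k\le T}g_{t_1}\big(Z^0_{(0,t_1)}y\big)\prod_{j=2}^kg_{t_j}\big(Z^0_{(t_{j-1},t_j)}u_{t_{j-1}}\big)\ Z^0_{(t_k,T]}u_{t_k}.$$
Multiply by $\beta^{-T}\le\beta^{-t_1}\prod_{j\ge2}\beta^{-(t_j-t_{j-1})}$. By (3.1), summation over $t_k,\dots,t_2$ gives a factor of at most $2^{1-k}$. The sums over $t_1$ and $k$ are then bounded by convergent geometric series. So $\beta^{-T}Z_T\cdots Z_1$ is uniformly bounded.

**Step 5: divergence.** Let block $i$ list the letters of $A_i$, then those of $B_i^+$, then those of $C_i$. Repeat the blocks $1,\dots,R$ periodically. This sequence has the stated period and contains all letters.

Let $W_k$ be the product of the $p_v$ along the $k$-th block of the sequence. Since $f\circ p_a=f\circ p_b=f$, the corresponding product of the $P_v$ is $W_k+2x\otimes(f\circ(W_k-I))$. For all $j,d\ge0$,
$$f(W_{j+d}\cdots W_{j+1}x)=\begin{cases}1&d=R,\\0&d\ne R.\end{cases}\tag{3.4}$$
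Indeed, if $d<R$, some particle has not moved. If $d=R$, particle $i$ is absorbed with amplitude $\frac2N\sum_{b\in B_i^+}\xi_i(b)=1$. If $d>R$, the particle $i$ which was served first has amplitude $\frac2N\sum_{b\in B}\xi_i(b)=0$.

Let $x_k$ be the image of $x$ after $k$ blocks of the $P_v$. Then $x_k=\sum_{j=0}^k\sigma_jW_k\cdots W_{j+1}x$, where $\sigma_0=1$ and $\sigma_k=2f((W_k-I)x_{k-1})$. Put $\sigma_k=0$ for $k<0$. By (3.4), for $k\ge1$,
$$f(x_k)=\sigma_{k-R},\qquad\sigma_k=2(\sigma_{k-R}-\sigma_{k-R-1}).$$
Hence $\sum_k\sigma_kz^k=(1-2z^R+2z^{R+1})^{-1}$. The product of the roots of this polynomial has modulus $\frac12$, so one root lies in the open unit disc. Therefore $(\sigma_k)$ is unbounded, and so is $(x_k)$. ∎

**Corollary 3.5.** For fixed $s>0$, $\beta=1+s/n$ and $n$ large, the upper bound in (1.1) holds for all $m\ge n$.

*Proof.* Put $\theta=\max\{7/8,e^{-s/64}\}$. Choose $R_0\ge3$ such that $6000R\theta^{R-2}\le\theta^{R/2}$ for all $R\ge R_0$. If $m<R_0n$, use Example 2.4. Otherwise, let $N\in(n/4,n/2]$ be a power of $2$, and put
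$$R=\min\Big\{\Big\lfloor\frac mn\Big\rfloor,\Big\lceil\frac{6\log n}{\log(1/\theta)}\Big\rceil\Big\},\qquad\ell=\Big\lfloor\frac n{4R}\Big\rfloor,\qquad\omega=\min\Big\{\frac{\sqrt N}4,\ \theta^{-R/12}\Big\}.$$
For large $n$, Theorem 3.1 applies and gives at most $n$ projections. Complete them to $n$ with copies of $I$, which has cosine $0$ with every projection, and use each copy once per period. The period is at most $n+Rn/4\le m$, and the cosines are at most
$$\frac{16R}{n\omega}\le16R\max\{8n^{-3/2},\ \theta^{R/12}/n\}.$$
Here $R=O(\log n)$, and either $R=\lfloor m/n\rfloor$ or $\theta^{R/12}\le n^{-1/2}$. The bound follows. ∎

**Remark 3.6.** Once $n$ and $m/n$ exceed constants depending on $s$, these cosines are less than $e^{-s}/(100n)$. By Proposition 2.7, the examples are then weakly consistent, and their cyclic products converge uniformly for every ordering of the projections.

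## 4. Convergence of unrestricted products

Fix $s>0$, and put $\beta=1+s/n$ and $\kappa=e^{4s}$. In view of Proposition 2.7, our task is to bound the norms of all finite products.

**Theorem 4.1.** There is $n_0=n_0(s)$ with the following property. Let $n\ge n_0$, let $r\ge1$ be an integer with $K:=(7\kappa)^r\le n^{1/1000}$, and let
$$\gamma\le\frac r{100\kappa\,n^{3/2}}.$$
Then in every $(n,\beta,\gamma)$-system, every finite product has norm at most $K$.

The *thinning* of a word retains only the first and last occurrence of each letter. It preserves the subsequences of length two, a fact familiar from Simon's work [S]. We will compare words with their thinnings.

Call a word *short* if no letter occurs in it more than four times. By the Leibniz rule and (2.1), the product $S$ of a short word satisfies
$$\|S\|\le\kappa,\qquad\|[P_a,S]\|\le8\kappa\gamma n.\tag{4.1}$$
If $a$ occurs in the word, write $S=S'P_aS''$. Then $Q_aS=[S',P_a]P_aS''$, so the same argument and its mirror image give
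$$\|Q_aS\|,\ \|SQ_a\|\le8\kappa\gamma n.\tag{4.2}$$

*Proof of Theorem 4.1.* Put $M=\lceil n^{1/100}\rceil$, $\varepsilon=n^{-1/10}$ and $\Theta=\gamma^2n^3$. All $O(\cdot)$ and $o(1)$ estimates below are uniform for fixed $s$. Since $r\le\log n$ and $\Theta\le\log^2n$,
$$K^4\Theta/M=o(1),\qquad MK\Theta\varepsilon=o(1),\qquad M^6K^2\gamma n/\varepsilon=o(1).\tag{4.3}$$

Suppose that the theorem fails. Let $w$ be a shortest word with $\|P_w\|>K$, and let $N$ be its length. Every product of length at most $N+M$ has norm at most $\beta^{M+1}K\le2K$. So Lemma 2.6 applies to all words of such length, with $2K$ in place of $K$.

**Step 1: sorting the word.** *Mark* the first and last occurrence of each letter in $w$. Cut $w$ into $M$ possibly empty segments, each with at most $3n/M$ marked positions. Treat the letters $b$ one at a time, in two passes.

- From earliest to latest, insert a $b$ at the end of every segment which contains an unmarked $b$ but does not contain the last $b$.
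- From latest to earliest, delete all the old unmarked occurrences of $b$.

The marked positions remain the first and last occurrences. The length never exceeds $N+M$, and it is at most $N$ after each letter has been treated. By Lemma 2.6(b), in every intermediate word the sum of the $d_t$ over one segment is $O(Kn/M+\gamma n^2K^2)=O(Kn/M)$. The same holds for the $d_t^*$.

Up to sign, an insertion or deletion changes the product by $(P_{\rm after}Q_b)(Q_bP_{\rm before})$. By Lemma 2.6(a) and its mirror image, this has norm at most $16K^2\gamma^2\lambda\lambda^*$. Here $\lambda$ is the sum of the $d_t$ back to the previous $b$, and $\lambda^*$ is the sum of the $d_t^*$ up to the next $b$.

For an insertion, the previous $b$ is in the same segment, so $\lambda=O(Kn/M)$. The numbers $\lambda^*$ come from disjoint intervals, and are unaffected by the earlier insertions of this pass. So they sum to $O(Kn)$. For the deletions, the same holds with $\lambda$ and $\lambda^*$ exchanged. The total change over all letters is therefore $O(K^4\Theta/M)=o(1)$.

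The resulting word has the form $v_1\dots v_{2M}$. Each odd factor consists of at most $3n/M$ marked positions, and each even factor consists of unmarked positions with distinct letters. A letter which occurs twice in one factor occurs nowhere else. Put $T_i=P_{v_i}\cdots P_{v_1}$. Then
$$\|P_w\|\le\|T_{2M}\|+1.\tag{4.4}$$
Also $\|T_i\|\le2K$, and Lemma 2.6 gives $\|Q_aT_i\|=O(K^2\gamma n)$ whenever $a$ occurs in $v_1\dots v_i$.

**Step 2: splitting the error of thinning.** Define
$$\mathcal L_i=\{L:\ \|L\|\le1,\ \text{and }\|LQ_a\|\le\varepsilon\text{ for all letters }a\text{ of }v_{i+1}\dots v_{2M}\}.$$
For $j\le i$, let $S_{j,i}$ be the product of the thinning of $v_j\dots v_i$, and let $S_{i+1,i}=I$. Put
$$\Delta_{j,i}=S_{j+1,i}P_{v_j}-S_{j,i}.$$

Let $u$ be the word $v_j$ followed by the thinning of $v_{j+1}\dots v_i$. No letter occurs in $u$ more than three times. Let $B_{j,i}$ be the set of letters which occur three times. Such a letter $b$ occurs once in $v_j$. Its middle occurrence is unmarked and lies in the first later factor containing $b$, which we denote by $v_{j_b}$. Deleting these middle occurrences turns $P_u$ into $S_{j,i}$.

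We claim that $\Delta_{j,i}=Z_{j,i}+Z_{j,i}'$, where:

(i) $Z_{j,i}$ is a linear combination of products of short words, each containing all letters of $v_j\dots v_i$, and the absolute values of the coefficients sum to $O(M^5)$;

(ii) $\displaystyle\|Z_{j,i}\|\le200\kappa\gamma^2(n/M)^2\,(i-j)\sum_{b\in B_{j,i}}(j_b-j)+O(\Theta/M^2)$;

(iii) $\|LZ_{j,i}'T_{j-1}\|=O(K\Theta\varepsilon)$ for all $L\in\mathcal L_i$.

Divide $B_{j,i}$ into $O(M)$ classes of size at most $n/M$, and delete the middle occurrences class by class. We split the change caused by one class $B_0$. The claim will follow by adding over the classes.

*States.* For each $b\in B_0$, add a position carrying $b$ at every boundary between factors which lies between the first and last $b$ of $u$. Order the positions added at one boundary arbitrarily. List all positions carrying $b$ as
$$p_0<\dots<p_k=q_0<\dots<q_l,$$
where $p_k$ is the original middle occurrence. Then $k=j_b-j+1\le2(j_b-j)$ and $l\le i-j$.

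A *state* of $b$ is a set $\{p_0,p_\alpha,q_{\alpha'},q_l\}$, and $\delta_{\alpha,\alpha'}$ denotes the point mass at this set. Given a state for every $b\in B_0$, erase the positions of these letters which lie outside their states. This gives a short word containing all letters of $v_j\dots v_i$.

For signed measures $\nu=(\nu_b)_{b\in B_0}$ on the states, let $\Psi(\nu)$ be the integral of the product of this word against $\prod_b\nu_b$. It is linear in each $\nu_b$. The change to be split is $\Psi(\delta^+)-\Psi(\delta^-)$, where $\delta_b^+=\delta_{k,l}=\delta_{k,0}=\delta_{0,0}$ and $\delta_b^-=\delta_{0,l}$. By telescoping,
$$\delta_b^+-\delta_b^-=\sum_{\alpha=1}^k\sum_{\alpha'=1}^l\big(\delta_{\alpha,\alpha'}-\delta_{\alpha-1,\alpha'}-\delta_{\alpha,\alpha'-1}+\delta_{\alpha-1,\alpha'-1}\big).\tag{4.5}$$

*Estimates for one letter.* Fix the states of all letters other than $b$. One summand of (4.5) integrates to
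$$U''[P_b,G]\,U'[P_b,F]\,U.\tag{4.6}$$
Here $F$ is the product of the letters strictly between $p_{\alpha-1}$ and $p_\alpha$, and $G$ is the product of those strictly between $q_{\alpha'-1}$ and $q_{\alpha'}$. The operators $U,U',U''$ are the products of the remaining parts, and both $U$ and $U''$ contain $b$. Write $|F|$ and $|G|$ for the numbers of letters in $F$ and $G$.

Apart from added positions, each of $F$ and $G$ lies within one factor of the sorted word. Let $\zeta_b$ be the sum of the terms in (4.5) for which both factors are odd, and let $\zeta_b'$ be the sum of the others.

For a term of $\zeta_b$ we have $|F|,|G|\le3n/M+2|B_0|\le5n/M$. By the Leibniz rule, (4.6) has norm at most $4\kappa\gamma^2|F||G|$. So the integral against $\zeta_b$ has norm at most
$$200\kappa\gamma^2(n/M)^2(i-j)(j_b-j).\tag{4.7}$$

For a term of $\zeta_b'$, multiply (4.6) by $L\in\mathcal L_i$ on the left and by $T_{j-1}$ on the right. Suppose that $F$ lies in an even factor, and expand $[P_b,F]$ into terms $F''[P_b,P_a]F'$. This position of $a$ is unmarked or added. So $a$ has already occurred, either in the word of $F'U$ or in $v_1\dots v_{j-1}$. By (4.1), (4.2) and the last sentence of Step 1,
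$$\|Q_aF'UT_{j-1}\|+\|Q_bF'UT_{j-1}\|=O(K^2\gamma n)=O(\varepsilon).$$
By (2.3), the whole term has norm $O(\gamma^2\varepsilon|F||G|)$.

Suppose instead that $G$ lies in an even factor, and expand $[P_b,G]$ into terms $G''[P_b,P_a]G'$. Now $a$ occurs again, either in the word of $U''G''$ or in $v_{i+1}\dots v_{2M}$. Hence $\|LU''G''Q_a\|+\|LU''G''Q_b\|=O(\varepsilon)$. The mirror image of (2.3) bounds the whole term by $O(K\gamma^2\varepsilon|F||G|)$.

The lengths $|F|$ sum over $\alpha$ to at most $4n$, and likewise for $|G|$. So the integral against $\zeta_b'$, placed between $L$ and $T_{j-1}$, has norm
$$O(K\gamma^2n^2\varepsilon).\tag{4.8}$$

Finally, any change of the state of $b$ changes the product by $O(\gamma^2n^2)$. Indeed, it takes at most four insertions or deletions between two occurrences of $b$, and (4.2) applies on both sides of each. All these estimates remain valid when the states of the other letters are averaged against probability measures.

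*Changing all letters together.* Treating the letters one at a time would give too many terms for (i). Instead, we move all the measures together, alternating small moves along $\zeta_b$ and $\zeta_b'$.

Put $J=M^4$ and $\rho=16/M^2$. The total variation of $\zeta_b$ is at most $4kl\le16M^2$, so there is a probability measure $\sigma_b$ with $\rho\sigma_b\ge|\zeta_b|/J$. For $0\le t\le J$, define the probability measures
$$\nu_b^t=\rho\sigma_b+(1-\rho)\Big(\delta_b^-+\frac tJ(\delta_b^+-\delta_b^-)\Big),\qquad\tilde\nu_b^t=\nu_b^t+\frac{1-\rho}J\,\zeta_b.$$
Then $\nu_b^{t+1}-\tilde\nu_b^t=\frac{1-\rho}J\zeta_b'$. We have $\Psi(\delta^+)-\Psi(\delta^-)=Z+Z'$, where
$$\begin{aligned}Z&=\big(\Psi(\delta^+)-\Psi(\nu^J)\big)+\big(\Psi(\nu^0)-\Psi(\delta^-)\big)+\sum_{t<J}\big(\Psi(\tilde\nu^t)-\Psi(\nu^t)\big),\\ Z'&=\sum_{t<J}\big(\Psi(\nu^{t+1})-\Psi(\tilde\nu^t)\big).\end{aligned}$$
Each value of $\Psi$ here is a convex combination of products. So the absolute values of the coefficients of $Z$ sum to at most $2J+4$, and adding over the classes gives (i).

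To estimate each difference, change one measure at a time. The first two differences in $Z$ have norm $O(|B_0|\rho\gamma^2n^2)$. The sum over $t$ in $Z$ is bounded by the sum of (4.7) over $b\in B_0$. This gives (ii). In the same way, (4.8) gives (iii).

**Step 3: the recursion.** Put $y_i=\sup_{L\in\mathcal L_i}\|LT_i\|$. Then $y_0\le1$ and $y_{2M}=\|T_{2M}\|$.

Let $Z$ be a combination of short words as in (i), with absolute coefficients summing to $A$, and let $L\in\mathcal L_i$. Then
$$LZ\in\big(\|Z\|+8\kappa A\gamma n/\varepsilon\big)\,\mathcal L_{j-1}.\tag{4.9}$$
Indeed, for a letter $a$ of $v_j\dots v_i$, we bound $\|LZQ_a\|$ by (4.2). For a letter of $v_{i+1}\dots v_{2M}$, we use $\|LZQ_a\|\le\|LQ_a\|\|Z\|+\|[P_a,Z]\|$ and (4.1).

Put $\Lambda=\lceil2M/r\rceil\le3M/r$, and let $0\le h<i\le\min\{h+\Lambda,2M\}$. Telescoping gives
$$T_i=S_{h+1,i}T_h+\sum_{j=h+1}^i\Delta_{j,i}T_{j-1}.\tag{4.10}$$
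For a fixed letter $b$, the intervals $(j,j_b]$ are disjoint, so their lengths sum to at most $\Lambda$. By (ii) and the assumption on $\gamma$,
$$\sum_{j=h+1}^i\|Z_{j,i}\|\le200\kappa\Theta\frac{\Lambda^2}{M^2}+o(1)\le\frac{1800\kappa\Theta}{r^2}+o(1)\le\frac14.$$

Multiply (4.10) on the left by $L\in\mathcal L_i$. Apply (4.9) to $S_{h+1,i}$ and to the $Z_{j,i}$, and apply (iii) to the $Z_{j,i}'$. By (4.3), for large $n$,
$$y_i\le2\kappa y_h+\tfrac12\max_{h\le j<i}y_j+1.$$
Induction on $i$ gives $y_i\le4\kappa y_h+2\le6\kappa\max\{1,y_h\}$. Since $r\Lambda\ge2M$, we obtain $y_{2M}\le(6\kappa)^r$. By (4.4), $\|P_w\|\le(6\kappa)^r+1\le K$, a contradiction. ∎

**Corollary 4.2.** For every $s>0$ there is $c>0$ such that, for large $n$, every $(n,\ 1+s/n,\ cn^{-3/2}\log n)$-system is weakly consistent and has the following properties.

1. Every unrestricted product converges uniformly to $P_{1,\dots,n}$. The rate is exponential for every quasi-periodic product.
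2. Let $\mu$ be any probability measure of full support on the letters. The averages $(\sum_j\mu(j)P_j)^t$, and almost every product with independent $\mu$-distributed factors, converge uniformly to $P_{1,\dots,n}$ at an exponential rate.

*Proof.* Apply Theorem 4.1 with $r=\lfloor\log n/(1000\log(7\kappa))\rfloor$. For large $n$ we have $K\ge\beta^n$ and $100\gamma nK\le1$. So Proposition 2.7 gives weak consistency and (1).

For (2), cut the random sequence into blocks of length $n$. Independently, each block contains all letters with probability $\pi=n!\prod_j\mu(j)>0$. The law of large numbers and Proposition 2.7 give the almost sure statement. The operator $(\sum_j\mu(j)P_j)^t$ is the expectation of the random product, so its distance from $P_{1,\dots,n}$ is at most $6nK(1-\pi/2)^{\lfloor t/n\rfloor}$. ∎

*Proof of Theorem 2.3.* The lower bounds in part 1 follow from Corollaries 2.8 and 4.2, since $\beta^m\le e^{sm/n}$ and $\gamma_m\ge\gamma_\infty$. The upper bound for $\gamma_m$ is Corollary 3.5, and letting $m\to\infty$ gives the upper bound for $\gamma_\infty$. Part 2 follows from Corollary 2.8 and Example 2.4. ∎

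**Remark 4.3.** The thresholds above are taken over all Banach spaces, and the norm in Theorem 3.1 is built from the projections. We do not determine the thresholds for oblique projections in Hilbert spaces. Nor do we claim that the bound on the cosines is optimal for part 2 of Corollary 4.2.
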